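# Cauchy-Sketch: An Optimal Matrix Embedding for Sum-Product Norms, with an Application to Earth-Mover Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a real normed space. We ask how large $m$ must be so that, for every $n$, some random real $m\times n$ matrix maps $\ell_1^n\otimes X$ to $\ell_1^m\otimes X$ and preserves each fixed norm within a factor $D$ with probability $0.9$. For $D\ge2$ the answer is $\Theta(\kappa(X)^{1/(D-1)})$, with absolute constants, where $\kappa(X)$ is a parameter that we call the *Cauchy dimension*. For distortion $1+\epsilon\le 2$ the answer lies between $\Omega(\kappa(X))^{1/\epsilon}$ and $O(\kappa(X))^{1/\epsilon}$. If $X$ has Rademacher dimension $\alpha\geq2$ then $\kappa(X)=O(\alpha^2)$. This improves the theorem of Verbin and Zhang, which gives constant distortion with $m=\max\{\alpha,\log^3n\}^{O(1)}$. We also construct spaces of dimension $\kappa^{O(1)}$ for which the lower bound for $D\geq 2$ holds against all linear maps, and we apply a sparse version of the embedding to earth-mover distance.

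## 1 Introduction

**Sum-product norms.** Throughout, $X$ is a nonzero real normed space. The sum-product space $\ell_1^n\otimes X$ consists of the tuples $x=(x_1,\dots,x_n)$ of elements of $X$, with norm $\|x\|=\sum_i\|x_i\|$. We call the coordinates *cells*. Such spaces serve as intermediate hosts in algorithms for earth-mover distance [1, 5], where the number of cells governs the space used.

A random linear map $\mu:\ell_1^n\otimes X\to\ell_1^m\otimes X$ is a *weak $D$-embedding* if every fixed $x$ satisfies
$$\Pr\big[\|x\|\le\|\mu(x)\|\le D\|x\|\big]\ge0.9 .$$
It is a *matrix embedding* if $\mu(x)_j=\sum_i s_{ji}x_i$ for a random real matrix $S$. We then write $\mu(x)=Sx$.

Verbin and Zhang [13] say that $X$ has *Rademacher dimension* $\alpha$ if, for all $s$ and all $y_1,\dots,y_s$ in the unit ball, random signs give $\|\sum_i\varepsilon_iy_i\|\le\alpha\sqrt s$ with probability at least $1-\alpha^{-c_0}$. Here $c_0>0$ is a universal constant. Their main theorem is a matrix embedding with constant distortion and $\max\{\alpha,\log^3n\}^{O(1)}$ cells. For arbitrary $X$ they obtain distortion $O(\log_\lambda n)$ with $\lambda^{O(1)}$ cells, provided $\lambda\ge\log^3n$. Their sketch was later adapted to regression problems [2, 11].

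More is known for two particular spaces. For $X=\mathbb R$, Wang and Woodruff [14] removed the dependence on $n$, and Li, Woodruff and Yasuda [8] reached distortion $1+\epsilon$ with $\exp(\tilde O(1/\epsilon))$ cells. For $X=\ell_1^d$, the latter paper gives distortion $O(1/a)$ with $(d\log n)^a\,\mathrm{polylog}\,n$ cells, where $0<a<1$. It also proves a lower bound of $\Omega(\log d/\log m)$ on the distortion of matrix embeddings. These bounds leave the exponent of $d$ undetermined.

In this paper we find the optimal trade-off for matrix embeddings, including the exponent, for every $X$.

### 1.1 Our results

We begin with the parameter that controls the trade-off. Let $v=(v_1,\dots,v_N)$ be a finite family in $X$ whose *mass* $M(v)=\sum_i\|v_i\|$ equals $1$. Take a Poisson process on $(0,\infty)$ with intensity $dr/r^2$. Turn each point $r$ into a *jump* $\pm r\,v_i/\|v_i\|$, choosing independently a fair sign and an index $i$ with probability $\|v_i\|$. Let $Z_T(v)$ be the sum of the jumps of norm at most $T$; the small jumps sum in $L_2$.

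**Definition 1.** *Put $F_v(T)=\mathbf E\|Z_T(v)\|$ and $c(v)=\inf_{T>0}(F_v(T)-\ln T)$. The* Cauchy dimension *of $X$ is*
$$\kappa(X)=\exp\big(1+\sup_v c(v)\big)\in[1,\infty].$$

Informally, $c(v)$ counts the scales below $1$ at which the random signs fail to cause cancellation. It is a calibrated form of the stable type 1 constant of Maurey and Pisier [10].

**Lemma 1.**

- *(a) Let $1<p\le2$ and $A\ge1$. If $\mathbf E\|\sum_{i\le s}\varepsilon_iy_i\|\le As^{1/p}$ for all $s$ and all $y_i$ in the unit ball, then $\kappa(X)\le e(e^2A)^{p/(p-1)}$.*
- *(b) $\kappa(X)\le e^5\dim X$. If $X$ has Rademacher dimension $\alpha\ge2$, then $\kappa(X)=O(\alpha^2)$.*
- *(c) If $X$ contains $\ell_1^d$ isometrically, then $\kappa(X)\ge d$.*

For example, $\kappa=\Theta(d)$ for $\ell_1^d$ and for the trace norm on $d\times d$ matrices, and $\kappa(\ell_\infty^d)=\Theta(\log d)$. For $1<p<2$, the space $\ell_p$ has finite Cauchy dimension although its Rademacher dimension is infinite.

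**Theorem 1.** *Let $m\ge2$ and $k=\min\{\kappa(X),n\}$. There is a random $m\times n$ matrix $S$, whose distribution does not depend on $X$, such that for every nonzero $x\in\ell_1^n\otimes X$ and every $\delta\in(0,1)$:*

- *with probability at least $1-\delta$,*
$$1-\frac{3}{\delta\ln m}\ \le\ \frac{\|Sx\|}{\|x\|}\ \le\ \Big(1+\frac1m\Big)\Big(1+\frac{\ln k+5/\delta}{\ln m}\Big);$$
- *with probability $1-e^{-\Omega(\sqrt m)}$, $\ \|Sx\|\ge\|x\|/4$.*

To state the lower bound, for $n\ge m\ge2$ put
$$\Lambda(\kappa)=\frac{1+\ln\kappa/\ln m}{1+\ln\kappa/\ln n},\qquad\Lambda(\infty)=\frac{\ln n}{\ln m}.$$

**Theorem 2.** *There is an absolute constant $C$ such that, for every $X$ and all $n\ge m\ge2$, every weak $D$-embedding of $\ell_1^n\otimes X$ into $\ell_1^m\otimes X$ by a matrix has $D\ge(1-C/\ln m)\,\Lambda(\kappa(X))$.*

**Corollary 1.** *For $D>1$, let $m^*(X,D)$ be the least $m$ for which weak $D$-embeddings by $m\times n$ matrices exist for all $n$. It is finite exactly when $\kappa(X)$ is finite, and then*
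$$\ln m^*(X,D)=\frac{\ln\kappa(X)\pm O(D)}{D-1}.$$
*In particular, $m^*(X,D)=\Theta(\kappa(X)^{1/(D-1)})$ for all $D\ge2$, with absolute constants.*

*Remarks:*

1. In terms of the Rademacher dimension, $O(\alpha)^{2/(D-1)}$ cells suffice for $D\le2$, and $O(\alpha^{2/(D-1)})$ cells for $D\geq2$. Thus distortion $2$ needs $O(\alpha^2)$ cells and distortion $3$ needs $O(\alpha)$. The construction in [13] uses at least $\max\{\alpha,\log^3n\}^5$ cells.
2. For $X=\ell_1^d$ and $D\geq2$ the optimal number of cells is $\Theta(d^{1/(D-1)})$. This sharpens both bounds of [8] for that space.
3. We have $\Lambda(\kappa(X))\ge\frac12(1+\ln k/\ln m)$. So for every $n\geq m$, Theorems 1 and 2 agree within a factor $2+O(1/\ln m)$. If $\kappa(X)<\infty$, the factor tends to $1+O(1/\ln m)$ as $n\to\infty$.
4. The lower bound in Corollary 1 is informative only when $\ln\kappa(X)$ exceeds a constant multiple of $D$. We count cells, and make no attempt to reduce the number of random bits.

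The matrix in Theorem 1 is dense, whereas the sketch of [13] touches $O(1)$ cells per update on average. Such updates remain possible if we allow the distortion to grow by about $1$.

**Theorem 3.** *Let $\eta\in(0,1)$, $m\ge m_0(\eta)$ and $k=\min\{\kappa(X),n\}$. There is a random $2m\times n$ matrix $S$ with two nonzero entries per column such that for every $x\in\ell_1^n\otimes X$:*

- *$\|Sx\|\ge(1-\eta)\|x\|$ with probability $1-m^{-\Omega(\eta)}$;*
- *$\|Sx\|\le(1+\eta)(2+\ln k/\ln m)\|x\|$ with probability at least $0.99$.*

Can linear maps that act inside the cells do better? For some spaces they can. If $X=\ell_1^d$, we may apply Theorem 1 to all $nd$ real entries and store the result in $O(1)$ cells. The next theorem shows that no such saving is available in general.

**Theorem 4.** *There is an absolute constant $C$ with the following property. For every sufficiently large integer $K$ there is a normed space $X$ of dimension $K^9$ with $\kappa(X)=\Theta(K)$ such that, whenever $2\le m\le\min\{n,\exp(K^{1/4})\}$, every weak $D$-embedding of $\ell_1^n\otimes X$ into $\ell_1^m\otimes X$ by arbitrary linear maps has $D\ge(1-C/\ln m)\,\Lambda(K)$.*

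For these spaces and $D\ge2$, arbitrary linear maps need $\Omega(K^{1/(D-1)})$ cells when $n$ is large. Taking $n=K$ shows that the general distortion bound $O(\log n/\log m)$ is also tight among all linear maps.

The matrices we use are known. Dense Cauchy matrices appear in [4, 12, 14], and the sparse construction is a reweighting of one in [14]. The use of Cauchy inputs in a lower bound comes from [8]. Our contribution is the analysis for general $X$, the mutual-information estimate that gives the exact exponent (Lemma 5), and the extension to all linear maps. That extension uses a random space with few operators, in the tradition of Gluskin, Szarek and Mankiewicz; see [3, 9].

## 2 Earth-Mover Distance

### 2.1 The Earth-Mover Norm

The earth-mover distance between two equal-size multisets in the $\Delta\times\Delta$ grid is the cost of their cheapest perfect matching under the $\ell_1$ metric. It extends to a norm $\mathsf{EEMD}_\Delta$ on signed measures, in which mass may be moved at its $\ell_1$ cost or deleted at cost $\Delta$ per unit. Andoni, Do Ba, Indyk and Woodruff [1] gave sketches of size $\Delta^{O(\epsilon)}$ with approximation $O(1/\epsilon)$. Verbin and Zhang replaced these by an embedding into $\ell_1^{\Delta^{O(\epsilon)}}\otimes\mathsf{EEMD}_{\Delta^\epsilon}$, for $\epsilon\ge\log\log\Delta/\log\Delta$.

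### 2.2 Applying Our Results

**Lemma 2.** *$\kappa(\mathsf{EEMD}_\Delta)=\Theta(\Delta^2)$ for $\Delta\ge2$.*

*Proof.* The upper bound is Lemma 1(b). For the lower bound, consider the $\lfloor\Delta/2\rfloor^2$ dipoles $\delta_{(2a,2b)}-\delta_{(2a+1,2b)}$, each of norm at most $1$. Any function with values $\pm1$ at the points $(2a,2b)$ and $0$ elsewhere is $1$-Lipschitz and bounded by $1$, so it has dual norm at most $1$. Hence the dipoles span an isometric copy of $\ell_1^{\lfloor\Delta/2\rfloor^2}$, and Lemma 1(c) applies. ∎

We use Indyk's decomposition in the form given in [13, Fact 1].

**Fact 1** ([5]). *For $\epsilon\in(0,1)$ there is a random linear map $\phi:\mathsf{EEMD}_\Delta\to\ell_1^n\otimes\mathsf{EEMD}_{\Delta^\epsilon}$, with $n=\Delta^{O(1)}$, such that each $x$ satisfies $\|\phi(x)\|\ge\|x\|$ always and $\|\phi(x)\|\le O(1/\epsilon)\|x\|$ with probability $0.95$.*

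Composing this map with Theorem 3 for $\eta=1/2$, and using Lemma 2, gives the following.

**Theorem 5.** *Let $\epsilon\in(0,1)$ with $\Delta^\epsilon\ge2$, and let $m$ exceed an absolute constant. There is a random linear map $\nu:\mathsf{EEMD}_\Delta\to\ell_1^{2m}\otimes\mathsf{EEMD}_{\Delta^\epsilon}$ such that for every $x$:*

- *$\|\nu(x)\|\ge\|x\|/2$ with probability $1-m^{-\Omega(1)}$;*
- *$\|\nu(x)\|\le O(1/\epsilon+\log\Delta/\log m)\|x\|$ with probability at least $0.9$.*

The number of cells is now a free parameter, and the restriction $\epsilon\ge\log\log\Delta/\log\Delta$ is gone. For $m=\Delta^{\Theta(\epsilon)}$ the distortion has the same order as in [13].

## 3 The Embedding

The letter $\xi$, with any subscripts, denotes independent Cauchy variables with characteristic function $e^{-\pi|t|/2}$.

**The dense embedding.** For Theorem 1, let
$$(Sx)_j=\frac1{m\ln m}\sum_{i=1}^n\xi_{ji}x_i,\qquad j=1,\dots,m .$$

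**The sparse embedding.** For Theorem 3, choose a uniformly random function $h:\{1,\dots,n\}\to\{1,\dots,m\}$. The $2m$ cells are
$$U_j=\sum_{i:h(i)=j}x_i,\qquad V_j=\frac1{\ln m}\sum_{i:h(i)=j}\xi_ix_i .$$
The cells $U_j$ account for the large coordinates of $x$, and the cells $V_j$ for the small ones.

## 4 Analysis

For a family $v$ of any mass $M>0$, define the jumps, $Z_T(v)$ and $F_v(T)$ as before, using intensity $M\,dr/r^2$ and index probabilities $\|v_i\|/M$. Put $c(v)=c(v/M)$, and let $Z(v)$ be the sum of all the jumps.

The jumps with index $i$ are the vectors $tv_i$, where $t$ runs over a Poisson process on $\mathbb R\setminus\{0\}$ with intensity $dt/(2t^2)$. These values of $t$ sum to a variable with characteristic function $\exp\int_0^\infty(\cos st-1)t^{-2}dt=e^{-\pi|s|/2}$. We may therefore write
$$Z(v)=\sum_i\xi_iv_i .$$
This is the classical series representation of a stable vector [7].

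Two rules follow from the construction. First, $F_{av}(T)=aF_v(T/a)$ for $a>0$. Second, if $v$ consists of families $v^{(j)}$ placed in different cells of a sum-product space, then $F_v=\sum_jF_{v^{(j)}}$.

We need the following tool.

**Fact 2** (Poincaré inequality [6, Chapter 18]). *If $f$ is a square-integrable function of a Poisson process $\Pi$ with intensity measure $\lambda$, then $\mathbf{Var}f\le\int\mathbf E\,(f(\Pi\cup\{y\})-f(\Pi))^2\,\lambda(dy)$.*

**Lemma 3.** *Let $v$ have mass $1$, and write $F=F_v$ and $Z=Z(v)$.*

- *(a) $F(T)-\ln T$ is nonincreasing, and so tends to $c(v)$ as $T\to\infty$.*
- *(b) For $T\ge1$ we have $c(v)\ge(1-1/T)F(T)-\ln T-1/T$. In particular $c(v)\ge-1$, and $F(T)\le(1+2/T)(c(v)+\ln T+1/T)$ for $T\ge2$.*
- *(c) $\Pr\big[\,|\,\|Z\|-F(\theta)|>\theta\,\big]\le2/\theta$ for all $\theta>0$.*
- *(d) $\mathbf E\min\{\|Z\|,T\}\ge\ln(1+T/2)$, and $\Pr[\|Z\|\ge1/10]>0.49$.*
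- *(e) If $v$ has at most $n$ members, then $c(v)\le1+\ln n$.*

*Proof.* (a) The jumps with norm in $(T,T']$ have expected total norm $\ln(T'/T)$. Apply the triangle inequality.

(b) Let $T'>T$, and let $\rho$ be the largest norm of a jump in $Z_{T'}$. The event $\rho\le T$ is independent of $Z_T$ and has probability at least $1-1/T$. On this event $Z_{T'}=Z_T$. Given the jumps up to sign, the expected norm of $Z_{T'}$ is at least $\rho$, by Jensen's inequality. On $(T,T')$ the density of $\rho$ is $r^{-2}e^{-(1/r-1/T')}\ge r^{-2}(1-1/r)$. Hence
$$F(T')\ge(1-1/T)F(T)+\int_T^{T'}\Big(\frac1r-\frac1{r^2}\Big)dr\ge(1-1/T)F(T)+\ln(T'/T)-1/T .$$
Subtract $\ln T'$ and let $T'\to\infty$. The two consequences follow by taking $T=1$ and by rearranging.

(c) With probability at least $1-1/\theta$ no jump exceeds $\theta$, and then $Z=Z_\theta$. Adding a jump of norm $r$ changes $\|Z_\theta\|$ by at most $r$. Fact 2 gives $\mathbf{Var}\|Z_\theta\|\le\int_0^\theta r^2\,dr/r^2=\theta$. (Apply it with the jumps below a threshold removed, and let the threshold tend to $0$.) Chebyshev's inequality completes the proof.

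(d) Write $Z=J+R$, where $J$ is the largest jump, and put $\rho=\|J\|$. The pairs $(J,R)$ and $(J,-R)$ have the same law, and $\|J+R\|+\|J-R\|\ge2\rho$. Thus $\Pr[\|Z\|\ge\rho\mid\rho]\ge1/2$ and $\mathbf E\min\{\|Z\|,T\}\ge\mathbf E\min\{\rho,T/2\}$. Both claims now follow from $\Pr[\rho>r]=1-e^{-1/r}\ge1/(1+r)$.

(e) Put $w_i=\|v_i\|$. The jumps with index $i$ and norm at most $w_i$ lie on a line, and their sum has second moment $w_i^2$. Those with norm in $(w_i,1]$ have expected total norm $w_i\ln(1/w_i)$. So $c(v)\le F(1)\le\sum_iw_i(1+\ln(1/w_i))\le1+\ln n$. ∎

**Lemma 4.** *Let $v$ have mass $1$, let $Z^{(1)},\dots,Z^{(r)}$ be independent copies of $Z(v)$, and let $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$r\,(\ln r-3/\delta)\le\sum_{j}\|Z^{(j)}\|\le(r+1)(\ln r+c(v)+4/\delta).$$

*Proof.* Place a copy of $v/r$ in each of $r$ cells. The resulting family $w$ has mass $1$, and $F_w(\theta)=F_v(\theta r)$. Take $\theta=2/\delta$. By Lemma 3(c), with probability at least $1-\delta$ the average $\frac1r\sum_j\|Z^{(j)}\|$ is within $\theta$ of $F_v(\theta r)$. By Lemma 3(b),
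$$\ln r-1\le F_v(\theta r)\le(1+1/r)(c(v)+\ln r+\theta).\qquad∎$$

We now prove Theorems 1 and 3. Assume $\|x\|=1$, so that $x$ is itself a family of mass $1$. By Definition 1 and Lemma 3(e), $x$ and each of its nonzero subfamilies have $c\le1+\ln k$. The cells of the dense embedding are independent copies of $Z(x)/(m\ln m)$. Lemma 4 with $r=m$ therefore gives the first item of Theorem 1.

### 4.1 No underestimation

*The dense embedding.* Let $Y_j=\min\{m\ln m\,\|(Sx)_j\|,\,2\sqrt m\}$. These variables are independent, and $\mathbf EY_j\ge\frac12\ln m$ by Lemma 3(d). By the Chernoff bound, $\sum_jY_j\ge\frac14m\ln m$ except with probability $\exp(-\sqrt m\ln m/32)$. This completes the proof of Theorem 1.

*The sparse embedding.* Put $\zeta=\eta/10$ and $w_i=\|x_i\|$. Call $i$ *heavy* if $w_i\ge m^{\zeta-1}$, and *light* otherwise. There are at most $m^{1-\zeta}$ heavy indices. Let $\beta$ be the total weight of the light ones.

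Let $n_i$ be the total weight of the other indices hashed to $h(i)$. Then $\mathbf En_i\le1/m$ and $\|U_{h(i)}\|\ge w_i-n_i$. In each bucket at most one index has $w_i>n_i$. So by Markov's inequality, with probability at least $1-m^{-\zeta/2}$,
$$\sum_j\|U_j\|\ge\sum_{i\text{ heavy}}(w_i-n_i)\ge1-\beta-m^{-\zeta/2}.\tag{1}$$
This suffices if $\beta\le\zeta$, so assume $\beta>\zeta$.

Let $a_j$ be the total weight in bucket $j$, and let $b_j\le a_j$ be its light weight. We have $\mathbf E\sum_jb_j^2\le\beta m^{\zeta-1}+\beta/m$. Hence $\sum_jb_j^2\le2\beta m^{2\zeta-1}$ with probability at least $1-m^{-\zeta}$. Fix such an $h$, and put $T=4m^{-\zeta}$ and $Y_j=\min\{\|V_j\|\ln m,\,T\}$.

Lemma 3(d), rescaled, gives $\mathbf EY_j\ge a_j\ln(1+T/(2a_j))$, and this bound increases with $a_j$. By Jensen's inequality,
$$\sum_j\mathbf EY_j\ge\sum_{j:b_j>0}b_j\ln\frac T{2b_j}\ge\beta\ln\frac{T\beta}{2\sum_jb_j^2}\ge(1-3\zeta)\beta\ln m .$$
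The $Y_j$ are independent and lie in $[0,T]$. By the Chernoff bound, $\sum_j\|V_j\|\ge(1-4\zeta)\beta$ except with probability $\exp(-\Omega(\zeta^3m^\zeta))$. Adding (1) gives $\|Sx\|\ge1-4\zeta-m^{-\zeta/2}$, which is at least $1-\eta$ for $m\ge m_0(\eta)$.

### 4.2 No overestimation

Only the sparse embedding remains. The triangle inequality gives $\sum_j\|U_j\|\le1$. Fix $h$. Then $(V_j\ln m)_j=Z(w)$, where $w$ places each $x_i$ in cell $h(i)$. Let $\theta=\sqrt{\ln m}\ge2$. Applying Lemma 3(b) in each bucket of positive weight,
$$F_w(\theta)\le(1+2/\theta)\sum_ja_j\big(\ln k+2+\ln(\theta/a_j)\big)\le(1+2/\theta)(\ln k+\ln m+\ln\theta+2).$$
By Lemma 3(c), with probability at least $1-2/\theta$ we have $\sum_j\|V_j\|\le(1+O(1/\theta))(1+\ln k/\ln m)$. Taking $m_0(\eta)$ large completes the proof of Theorem 3.

### 4.3 Proof for Lemma 1

(a) Let $p'=p/(p-1)$. The number of jumps with norm in $(t/2,t]$ has mean $1/t$. By the hypothesis and Jensen's inequality, their sum has expected norm at most $tA\,t^{-1/p}=At^{1/p'}$. Put $t_0=A^{-p'}$ and sum over $t=t_02^{-j}$. This gives $F_v(t_0)\le\sum_{j\ge0}2^{-j/p'}\le2p'$. Hence $c(v)\le2p'+p'\ln A$.

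(b) By John's theorem, a $d$-dimensional space satisfies the hypothesis of (a) with $p=2$ and $A=\sqrt d$. Next suppose that $X$ has Rademacher dimension $\alpha\ge2$. The variable $\|\sum_{i\le s}\varepsilon_iy_i\|$ has variance at most $s$, by the Efron–Stein inequality. It is at most $\alpha\sqrt s$ with probability at least $1-2^{-c_0}$. Its mean is therefore at most $(\alpha+O(1))\sqrt s$, and (a) applies.

(c) Write $F_1$ for the function $F$ of a single unit vector. The family $v=(e_b/d)_{b\le d}$ in $\ell_1^d$ has $F_v(T)=F_1(dT)\ge\ln(dT)-1$. So $c(v)\ge\ln d-1$. ∎

## 5 Lower Bounds

We feed the embedding random inputs whose cells are independent copies of $Z(v)$, and compare different choices of $v$. Put $C_0=500$. Lemma 4 with $\delta=0.01$ controls the norms of these inputs. The next lemma controls their images.

### 5.1 Matrix embeddings

For a nonzero $m\times n$ matrix $S$, put $M=\sum_{j,i}|s_{ji}|$ and $p_{ji}=|s_{ji}|/M$. Let $a_j$ and $b_i$ be the row and column sums of $p$. The mutual information between row and column is
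$$I=\sum_{j,i}p_{ji}\ln\frac{p_{ji}}{a_jb_i}\in[0,\ln m],$$
where zero entries are omitted. For $S=0$ put $M=I=0$.

**Lemma 5.** *Let $v$ have mass $1$, and let the cells of $x$ be $n$ independent copies of $Z(v)$.*

- *(a) With probability at least $0.99$, $\ \|Sx\|\ge M(I+c(v)-200)$.*
- *(b) If $v$ is a single unit vector, then with probability at least $0.99$, $\ \|Sx\|\le M(I+210)$.*

*Proof.* Assume $M=1$, and let $\theta=200$. We have $Sx=Z(w)$, where $w$ consists of the vectors $w_{il}=(s_{ji}v_l)_{j\le m}$ and has mass $1$. By Lemma 3(c), it is enough to estimate $F_w(\theta)$.

A jump $tw_{il}$ has norm $|t|b_i\|v_l\|$, and its $j$-th cell has norm $r=|t|p_{ji}\|v_l\|$. So the $j$-th cell of $Z_\theta(w)$ is a sum of Poisson jumps whose directions are distributed as for $v$, and whose norms have intensity
$$\sum_ip_{ji}\,\mathbf 1[r\le\theta p_{ji}/b_i]\,\frac{dr}{r^2}.\tag{2}$$

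(a) Add independent jumps with the same law of directions and with intensity $\sum_ip_{ji}\mathbf 1[\theta p_{ji}/b_i<r\le\theta]\,dr/r^2$. The result is distributed as $Z_\theta(a_jv)$, whose expected norm is at least $a_j(c(v)+\ln(\theta/a_j))$. The added jumps have expected total norm $\sum_ip_{ji}\ln(b_i/p_{ji})$. Subtracting this and summing over $j$ gives
$$F_w(\theta)\ge c(v)+\ln\theta+I .$$

(b) Now all jumps in (2) lie on a line. Those with $r\le a_j$ have a sum of second moment at most $a_j^2$. The others have expected total norm $\sum_ip_{ji}\ln^+(\theta p_{ji}/(a_jb_i))$. Since $\ln^+y=\ln y+\ln^+(1/y)\le\ln y+1/y$, we obtain
$$F_w(\theta)\le1+\ln\theta+\sum_{j,i}p_{ji}\ln^+\frac{p_{ji}}{a_jb_i}\le I+\ln\theta+2.\qquad∎$$

*Proof (of Theorem 2).* We may assume $\ln m>C$. We may also assume $\ln\kappa(X)>2C_0+1$, since otherwise the claim follows from $D\ge1$ for large $C$. Choose $v$ of mass $1$ with $c=c(v)\ge2C_0$.

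Consider two random inputs, each with $n$ independent cells. The cells of the first are Cauchy multiples of a fixed unit vector. The cells of the second are copies of $Z(v)$. By averaging, some fixed matrix $S$ violates $\|x\|\le\|Sx\|\le D\|x\|$ with probability at most $0.2$ on each input. So each input has an outcome on which these inequalities hold together with the conclusions of Lemmas 4 and 5. These two outcomes give
$$n(\ln n-C_0)\le M(I+C_0),\qquad M(I+c-C_0)\le D(n+1)(\ln n+c+C_0).$$
Since $c\ge2C_0$, the ratio $(I+c-C_0)/(I+C_0)$ is nonincreasing in $I$. Using $I\le\ln m$,
$$D\ge\frac{\ln m+c-C_0}{\ln m+C_0}\cdot\frac{n(\ln n-C_0)}{(n+1)(\ln n+c+C_0)}\ge\Big(1-\frac{O(1)}{\ln m}\Big)\Lambda(e^c).$$
Let $c$ approach $\ln\kappa(X)-1$, and use $\Lambda(\kappa/e)\ge(1-1/\ln m)\Lambda(\kappa)$. ∎

*Proof (of Corollary 1).* Write $\kappa=\kappa(X)$. If $(D-1)\ln m\ge\ln\kappa+81D$, then
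$$(1+1/m)(\ln m+\ln\kappa+50)\le D(\ln m-30).$$
Theorem 1 with $\delta=0.1$ then gives a weak $D$-embedding after rescaling.

Conversely, suppose $m$ cells suffice for all $n$. Add zero cells to reach $m'$ with $2C\le\ln m'\le\ln m+2C+1$. Letting $n\to\infty$ in Theorem 2 gives $1+\ln\kappa/\ln m'\le D(1+2C/\ln m')$. Hence $\ln\kappa\le(D-1)\ln m+O(D)$. ∎

The same padding argument gives the two consequences stated after Theorem 4.

### 5.2 A space with few operators

Let $K$ be large, and put $d=K^9$, $L=\sqrt K$ and $\gamma=K^{-3}$. Write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$, and let $g$ be uniform on $\{\pm d^{-1/2}\}^d$. Choose a prime $q\in[d^4,2d^4]$. For each of the $N=q^2$ points $l$ of the affine plane $\mathbb F_q^2$, draw an independent copy $u_l$ of $g$. For a set $G$ of points, define
$$\|y\|_G=\min\Big\{\sum_{l\notin G}|a_l|+L|z|\ :\ y=\sum_{l\notin G}a_lu_l+z\Big\}.$$
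Our space $X$ is $\mathbb R^d$ with the norm $\|\cdot\|=\|\cdot\|_\emptyset$. Note that $|y|\le\|y\|\le\|y\|_G\le L|y|$ and $\|u_l\|=1$.

For a $d\times d$ matrix $A$, put
$$\Phi(A)=\mathbf E_g\|Ag\|,\qquad\Psi(A)=\operatorname{avg}_l\|Au_l\| .$$

**Lemma 6.** *The vectors $u_l$ can be chosen so that:*

- *(i) $|\langle u_l,u_{l'}\rangle|\le\gamma$ whenever $l\ne l'$;*
- *(ii) for every traceless $B$, both $\operatorname{avg}_l|\langle u_l,Bu_l\rangle|$ and $\operatorname{avg}_{l,l'}|\langle u_{l'},Bu_l\rangle|$ are at most $4\Phi(B)/\sqrt d$;*
- *(iii) for every line $G$ and every matrix $B$, $\ \operatorname{avg}_{l\in G}\|Bu_l\|_G\ge\Phi(B)/2$.*

*Proof.* We show that each property holds with probability $1-o(1)$ as $K\to\infty$.

(i) By Hoeffding's inequality, $\Pr[|\langle g,u\rangle|>\gamma]\le2\exp(-d^{1/3}/2)$ for every Euclidean unit vector $u$. Take a union bound over pairs.

(ii) Since $N\ge d^8$, Hoeffding's inequality and a union bound show the following. For every product of two or four coordinates of $\sqrt d\,u_l$, the average over $l$ is within $d^{-3}$ of the expectation. Expanding squares then gives $\operatorname{avg}_l\langle u_l,y\rangle^2\le2|y|^2/d$ for all $y$. Using this twice,
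$$\operatorname{avg}_{l,l'}\langle u_{l'},Bu_l\rangle^2\le4\|B\|_{HS}^2/d^2,$$
where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. For traceless $B$ we have $\mathbf E\langle g,Bg\rangle^2\le2\|B\|_{HS}^2/d^2$. The same expansion then gives $\operatorname{avg}_l\langle u_l,Bu_l\rangle^2\le3\|B\|_{HS}^2/d^2$. Finally, $\mathbf E|Bg|^4\le3(\mathbf E|Bg|^2)^2$ and Hölder's inequality imply $\|B\|_{HS}/\sqrt d\le2\mathbf E|Bg|\le2\Phi(B)$. The claim follows by Cauchy–Schwarz.

(iii) Fix $G$ and condition on the $u_l$ with $l\notin G$. This determines $\|\cdot\|_G$, and with it the norm $\Phi_G(B)=\mathbf E_g\|Bg\|_G\ge\Phi(B)$ on matrices. Jensen's inequality gives $\|Be_a\|_G\le\sqrt d\,\Phi_G(B)$ for each coordinate vector $e_a$. Hence $\|Bu_l\|_G\le d\,\Phi_G(B)$ always.

Take a $\frac1{10}$-net of the unit sphere of $\Phi_G$ with at most $21^{d^2}$ points. At each net point, $\operatorname{avg}_{l\in G}\|Bu_l\|_G$ lies in $[0.9,1.1]$ except with probability $2\exp(-q/(300d))$, by the Chernoff bound. As $q\ge d^4$, we can take a union bound over the net and over all $q^2+q$ lines. The average is a seminorm in $B$. It is therefore at most $1.1/0.9$ on the whole sphere, and at least $0.9-0.1\cdot1.1/0.9>1/2$. ∎

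Fix such vectors. The next lemma says that an operator which is bounded on the $u_l$ acts almost as a scalar on a fresh $g$. Indeed, we will see that $\|g\|$ is typically as large as $L$.

**Lemma 7.** *If $A=s\,\mathrm{Id}+B$ with $B$ traceless, then $\Phi(B)\le12\Psi(A)$ and $|s|\le2\Psi(A)$.*

*Proof.* Fix $l$, and take a representation $Au_l=\sum_{l'}a_{l'}u_{l'}+z$ attaining $\|Au_l\|$. Take the inner product with $u_l$. Since $\gamma\le1/L$, Lemma 6(i) gives
$$|a_l-s|\le|\langle u_l,Bu_l\rangle|+\|Au_l\|/L .$$
We have $Bu_l=(a_l-s)u_l+\sum_{l'\ne l}a_{l'}u_{l'}+z$. So for each line $G$ through $l$,
$$\|Bu_l\|_G\le L|a_l-s|+L\sum_{l'\in G\setminus\{l\}}|a_{l'}|+\|Au_l\| .$$
Each $l'\ne l$ lies on exactly one of the $q+1\ge L$ lines through $l$. Averaging over these lines,
$$\operatorname{avg}_{G\ni l}\|Bu_l\|_G\le3\|Au_l\|+L|\langle u_l,Bu_l\rangle| .$$
Now average over $l$. Lemma 6(ii) and (iii) give $\Phi(B)/2\le3\Psi(A)+4L\Phi(B)/\sqrt d$. As $4L/\sqrt d\le1/4$, the first claim follows. For the second, average $|s|\le\|Au_l\|+|\langle u_l,Bu_l\rangle|$ over $l$. ∎

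For distinct points $l_1,\dots,l_K$, define $P:X\to\ell_1^K$ by $Py=(\langle u_{l_b},y\rangle)_{b\le K}$. By Lemma 6(i),
$$\|Py\|_1\le(1+K^{-2})\|y\|,\qquad\|Pu_{l_b}-e_b\|_1\le K^{-2}.\tag{3}$$
To check the first inequality, note that $\|Pu_l\|_1\le1+K\gamma$ for every $l$, and that $\|Pz\|_1\le\sqrt{K+K^2\gamma}\,|z|$ for every $z$.

We can now compute $\kappa(X)$. Lemma 1(a) with $p=2$ and $A=L$ gives $\kappa(X)\le e^5K$. By (3), $\|\sum_ba_bu_{l_b}\|\ge(1-2K^{-2})\sum_b|a_b|$. So the family $v=(u_{l_b}/K)_b$ has
$$F_v(K)\ge(1-2K^{-2})F_1(K^2)\ge(1-2K^{-2})(2\ln K-1).$$
Lemma 3(b) with $T=K$ yields $c(v)\ge\ln K-O(1)$. Thus $\kappa(X)=\Theta(K)$.

### 5.3 Proof for Theorem 4

We may assume $\ln m>C$. We use three random inputs, described below. By averaging, some fixed linear map $\mu$ violates $\|x\|\le\|\mu(x)\|\le D\|x\|$ with probability at most $0.3$ on each of them.

Write $\mu(x)_j=\sum_iA_{ji}x_i$, and decompose $A_{ji}=s_{ji}\mathrm{Id}+B_{ji}$ with $B_{ji}$ traceless. Let $M$ and $I$ be as in Section 5.1 for $S=(s_{ji})$, and put $W=\sum_{j,i}\Psi(A_{ji})$. Lemma 7 gives
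$$M\le2W,\qquad\sum_{j,i}\Phi(B_{ji})\le12W.\tag{4}$$
For error terms we use a crude estimate, which follows from Lemma 1(b) and Lemma 3(b), (c). For every family $w$ in a space of dimension at most $md$, with probability at least $0.99$,
$$\|Z(w)\|=O(M(w)\ln(mK)).\tag{5}$$

**First input.** Let $x_i=\xi_ig$, with a single fresh $g$. With probability at least $0.99$ we have $|\langle g,u_l\rangle|\le\gamma$ for all $l$. Then any representation $g=\sum_la_lu_l+z$ satisfies $1\le\gamma\sum_l|a_l|+|z|$, and so $\|g\|=L$.

We have $\mu(x)=Sx+Z(w)$ with $w_i=(B_{ji}g)_j$. By (4) and Markov's inequality, $M(w)=O(W)$ with probability at least $0.99$. Apply Lemma 4 to $x$, Lemma 5(b) to $Sx$, and (5) to $Z(w)$. All these events hold together with probability at least $0.95$, so they hold on some outcome with $\|x\|\le\|\mu(x)\|$. Dividing by $L$,
$$n(\ln n-C_0)\le M(I+C_0)+O(W\ln(mK)/L).\tag{6}$$

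**Second input.** Choose $l_1,\dots,l_K$ independently and uniformly, and let $x_i=\sum_b\xi_{ib}u_{l_b}$. The chosen points are distinct with probability at least $0.99$. By Lemmas 4 and 3(e), with probability at least $0.99$,
$$\|x\|\le\sum_{i,b}|\xi_{ib}|\le(nK+1)(\ln(nK)+C_0).$$

Apply $P$ to every cell of $\mu(x)$. The result is $Sy+Z(w)$, where
$$y_i=\sum_b\xi_{ib}e_b\in\ell_1^K,\qquad w_{ib}=\big(s_{ji}(Pu_{l_b}-e_b)+PB_{ji}u_{l_b}\big)_j .$$
The family $(e_b/K)_b$ has $c\ge\ln K-1$. So Lemma 5(a) gives $\|Sy\|\ge KM(I+\ln K-C_0)$ with probability at least $0.99$. By (3), Lemma 6(ii) and (4),
$$\mathbf E\big[M(w)\,\mathbf 1[l_1,\dots,l_K\text{ distinct}]\big]\le K\big(2W/K^2+48KW/\sqrt d\big)=O(W/K).$$
Apply Markov's inequality and then (5). Again all the events hold together with probability at least $0.95$, so they hold on some outcome with $\|\mu(x)\|\le D\|x\|$. Using (3) and dividing by $K$,
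$$M(I+\ln K-C_0)\le(1+K^{-2})D(n+1)(\ln(nK)+C_0)+O(W\ln(mK)/K^2).\tag{7}$$

**Third input.** Let $x_i=\frac1N\sum_l\xi_{il}u_l$, where the sum runs over all $N$ points. By Lemma 4 and $\kappa(X)=O(K)$, we have $\|x\|=O(n\ln(nK))$ with probability at least $0.99$. Moreover $\mu(x)=Z(w)$ for the family $w_{il}=(A_{ji}u_l/N)_j$, whose mass is exactly $W$. By Lemma 3(d), $\|\mu(x)\|\ge W/10$ with probability at least $0.49$. Since $0.49-0.01>0.3$, both events hold on some outcome with $\|\mu(x)\|\le D\|x\|$. Hence
$$W=O(Dn\ln(nK)).\tag{8}$$

**Combining the three.** If $D\ge\Lambda(K)$ we are done. Otherwise $D\ln(nK)\le\ln n\cdot\ln(mK)/\ln m$. Also $\ln^2(mK)=O(L)$, because $m\le\exp(K^{1/4})$. By (8), the error terms in (6) and (7) are therefore both $O(n\ln n/\ln m)$. Since $n\ge m$, $D\ge1$ and $K^{-2}\le1/\ln m$, these two inequalities become
$$M(I+C_0)\ge\Big(1-\frac{O(1)}{\ln m}\Big)n\ln n,\qquad M(I+\ln K-C_0)\le\Big(1+\frac{O(1)}{\ln m}\Big)Dn\ln(nK).$$
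Divide the second by the first, and use $I\le\ln m$ and $\ln K\ge2C_0$ as in the proof of Theorem 2. We obtain
$$D\ge\Big(1-\frac{O(1)}{\ln m}\Big)\frac{\ln(mK)}{\ln m}\cdot\frac{\ln n}{\ln(nK)}=\Big(1-\frac{O(1)}{\ln m}\Big)\Lambda(K).\qquad∎$$
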